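# THE OPTIMUM OF DIFFUSION-GUIDED IMITATION VISITS POLYLOGARITHMICALLY MANY STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-Guided Adversarial Imitation Learning (DGAIL) trains a policy against a vector-field discriminator and a frozen estimate of the expert's score. If the estimate is exact, the expert's occupancy solves the game. We ask what solves the game when the estimate is slightly wrong, and find that the optimum collapses even though the discriminator is unrestricted. For a generic ReLU or LeakyReLU score network and accessible analytic dynamics, no policy with action densities is optimal. We then count the states that survive. Suppose the expert has a density on a convex body in $\mathbb R^d$, the dynamics leave it some slack, and the score has a random error of size $\epsilon$. Put $\ell=\log(1/\epsilon)/\log\log(1/\epsilon)$. With probability tending to one, the optimal occupancy is finitely supported, and its number of states is asymptotically between $\frac1{d+1}$ and $1$ times $(2\ell)^d/d!$. In one dimension there are $(1+o(1))\ell$ states, and their locations follow the arcsine law whatever the expert. The imitation gap of the optimum is therefore maximal for bounded costs and of order exactly $1/\ell$ for Lipschitz costs. A small state-entropy bonus restores convergence in KL divergence.

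## 1 INTRODUCTION

Adversarial imitation learning matches the learner's distribution of states to the expert's by playing against a discriminator (Ho & Ermon, 2016). Recent methods represent the expert by the score of a pre-trained diffusion model (Wu et al., 2025). In DGAIL (Anonymous, 2027), this *prior* is frozen and a vector field compares it with the learner at finitely many noise levels. The accompanying theory shows that an exact prior identifies the expert, and that the diffusion Fisher divergence of the learned policy is small when all approximation errors are small.

These results do not describe the policy that the game selects. A trained network is almost never the score of a Gaussian-smoothed distribution, so no occupancy matches it exactly. One might expect the best match to be a slightly distorted copy of the expert. We ask: **what is the exact solution of the DGAIL game when the prior is inexact?**

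The solution turns out to resemble a numerical integration rule for the expert. It places weights on a few states, reproduces the expert's low-degree moments, and visits nothing else. We first prove a qualitative collapse for the network architecture used in DGAIL, at any accuracy and under general dynamics (Theorem 1). Our main result counts the visited states under a small random score error. It determines the leading constant within a factor $d+1$ in every dimension (Theorem 2), and exactly in dimension one (Theorem 3). The limits do not depend on the expert, the noise schedule or the covariance of the error. We deduce the imitation gap of the optimum (Corollary 1) and give a repair (Proposition 1).

## 2 RELATED WORK

**Score-based imitation and distillation.** Wu et al. (2025) and Anonymous (2027) bound the divergence and imitation gap of near-optimal policies. A reverse Fisher objective with a frozen teacher is also used to distill diffusion models (Zhou et al., 2024). To our knowledge, the support of its minimizer under an inexact teacher has not been studied. Arora et al. (2017) showed that generators with small support can fool a discriminator of bounded capacity. Here the capacity is unbounded, and the distribution with small support is the *only* optimum.

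**Discrete solutions of smoothed problems.** Smith (1971) combined an optimality condition with analyticity to show that the optimal input of an amplitude-constrained Gaussian channel is discrete. Theorem 1 adapts his argument. The closest quantitative results concern the nonparametric maximum likelihood estimator of a Gaussian mixture (Lindsay, 1983). Polyanskiy & Wu (2020) bounded its support by $O(\log n)$ on the line by counting zeros of an entire function, an idea we use for Theorem 3. Polylogarithmic bounds in every dimension were recently proved by Jiang (2026), after a small random reweighting of the likelihood, and by Han et al. (2026) for the ordinary estimator.

Our upper bound shares with Jiang's the principle that randomness and low effective dimension force sparsity. It also draws on the link between the dimension of a face and the sensitivity of a convex estimator (Meyer & Woodroofe, 2000). The mixture bounds are stated up to constant factors, and concern a likelihood on $n$ points, which always has a maximizer with at most $n$ atoms. Our objective involves no sample, has a continuous minimizer when unperturbed, and depends quadratically on the perturbation. We obtain bounds on both sides with explicit leading constants.

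## 3 PRELIMINARIES

### 3.1 Policies and Occupancies

States lie in a compact set $\mathcal S\subset\mathbb R^d$, and $\mathcal P(\mathcal S)$ denotes the probability measures on it. An episode starts at a given $x_0$ and visits $x_1,\dots,x_H$. Policies may be randomized and history-dependent. The occupancy of a policy is $\frac1H\sum_{h=1}^H\mathrm{Law}(x_h)$, and $q$ denotes the expert's occupancy.

### 3.2 The Value of the Game

DGAIL diffuses a state to $\alpha_tx+\sigma_tZ$ for $t=1,\dots,T$, where $Z$ is standard Gaussian and $\sigma_t/\alpha_t$ is positive and strictly increasing. We divide the diffused state by $\alpha_t$ and change the unit of length. Level $t$ then becomes convolution with the density $\gamma_t$ of $\mathcal N(0,\tau_tI)$, where $1=\tau_1<\dots<\tau_T$. Write $\rho_t=\rho*\gamma_t$.

A prior is a family $s=(s_t)$ of vector fields. Against all smooth compactly supported discriminators, an occupancy $\rho$ has game value

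$$G_s(\rho)=\sup_f\sum_tb_t\int\big(2\nabla\!\cdot\! f_t+2f_t\cdot s_t-|f_t|^2\big)\rho_t=\sum_tb_t\int|s_t-\nabla\log\rho_t|^2\rho_t .\tag{1}$$

The second equality is the variational identity of Anonymous (2027), obtained by integrating by parts and completing the square. The weights $b_t>0$ absorb the change of variables, and we normalize $b_1=1$. A policy or occupancy is *optimal* if it minimizes $G_s$ over all policies.

### 3.3 Score Error

The true score is $s^E_t=\nabla\log q_t$, and the error of a prior is $e=s-s^E$. We measure it by

$$\|e\|_*=\max_t\,\sup_{x\in\mathcal S}\Big(\int|e_t(y)|^4\gamma_t(y-x)\,dy\Big)^{1/4}.$$

Up to a constant, this dominates the error $\epsilon_{\rm score}(\pi)$ of Anonymous (2027) for every policy $\pi$. The priors we call accurate are thus accurate wherever the learner can go.

## 4 THE OPTIMUM OF THE DGAIL GAME

### 4.1 The Optimality Condition

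**Lemma 1.** *Let $\|s\|_*<\infty$. Then $G_s$ is weakly continuous and strictly convex on $\mathcal P(\mathcal S)$, and its first variation at $\rho$ is an entire function $c_{s,\rho}$. If $\rho$ minimizes $G_s$ over a convex set, it also minimizes the expectation of $c_{s,\rho}$ over that set. For Lipschitz $s$,*

$$c_{s,\rho}=\sum_tb_t\,\gamma_t*\big(2\nabla\!\cdot\! f_t+2f_t\cdot s_t-|f_t|^2\big),\qquad f_t=s_t-\nabla\log\rho_t .\tag{2}$$

Appendix A contains the proof. The function $-c_{s,\rho}$ is the DGAIL reward at the best discriminator.

**Why an inexact prior causes collapse.** The following heuristic explains the scale of our results. Gaussian noise damps a moment of degree $j$ by roughly $j^{-j/2}$. This factor equals $\epsilon$ near $j=2\ell$, where

$$\ell=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

The objective therefore holds about $(2\ell)^d/d!$ moments near those of the expert. In the remaining directions the score error dominates. It acts as a random linear cost, and a linear cost under finitely many moment constraints is minimized by a measure with finitely many atoms.

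### 4.2 Piecewise-Linear Priors

Consider dynamics $x_h=F(x_{h-1},a_h)$, with $F:\mathbb R^d\times\mathbb R^{d_a}\to\mathbb R^d$ real-analytic and actions in a compact set $\mathcal A$. Call them *accessible* if, for some $1\le n\le H/2$, the set $X_h$ of states reachable at step $h$ has nonempty interior for all $n\le h\le H$. This allows underactuated systems.

**Theorem 1.** *Let the dynamics be accessible. Let $s$ be Lipschitz, and suppose $\nabla\cdot s_1$ is not almost everywhere equal to a continuous function. Then an optimal policy exists, and there is a closed Lebesgue-null set that almost surely contains the action sequence $(a_1,\dots,a_H)$ of every optimal policy. In particular, no policy whose conditional action distributions have densities is optimal.*

The proof is given in Appendix A. The hypothesis on $s$ holds for every ReLU or LeakyReLU network whose divergence at the lowest noise level is nonconstant. With one hidden layer, as in DGAIL, it suffices that one unit has non-orthogonal input and output weights and shares its hyperplane with no other unit. The conclusion excludes the squashed Gaussian policies that DGAIL trains.

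### 4.3 Counting the Visited States

**Assumption 1 (Expert).** The set $\mathcal S$ is convex with nonempty interior, and $q$ has a density that is bounded above and bounded away from zero on $\mathcal S$. For some $\varrho>0$, every distribution on $\mathcal S$ obtained from $q$ by moving mass a distance at most $\varrho$ is an occupancy.

The last condition says that the expert has slack. It holds if the agent can move to any state. It also holds for $x_h=x_{h-1}+a_h$ with $|a_h|\le v$ when the expert's speed is at most $v-2\varrho$, since the learner can simulate an expert path and displace each state.

**Assumption 2 (Prior).** We have $s=\bar s+\epsilon\xi$, where $\bar s$ is any deterministic prior with $\|\bar s-s^E\|_*\le\epsilon$, and $\xi$ is added at level $1$. Here $\xi$ is a fixed continuous centered Gaussian vector field with polynomially bounded variance. Its reproducing kernel Hilbert space $\mathcal H$ contains every smooth compactly supported field $w$, and for some constant $C$,

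$$\|w\|_{\mathcal H}\le C\max_{|j|\le C}\sup_y\,(1+|y|)^C|\partial^jw(y)| .\tag{3}$$

This is a smoothed analysis in the sense of Spielman & Teng (2004): an arbitrary error is followed by a random one of the same size. Fields with independent Matérn coordinates qualify, since $\mathcal H$ is then a Sobolev space. So does an infinitely wide one-hidden-layer ReLU network with Gaussian weights and biases. Its space contains all sufficiently smooth even functions on the sphere (Bach, 2017), and $w$ lifts to the even function $|z_0|\,w(z/z_0)$.

All limits below are as $\epsilon\to0$, with $d$, $\mathcal S$, $q$, the schedule and the law of $\xi$ fixed.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\delta>0$. With probability tending to one, there is a unique optimal occupancy $\rho^\star$, it is supported on a finite number $N$ of states, and*

$$\frac{1-\delta}{d+1}\cdot\frac{(2\ell)^d}{d!}\;\le\;N\;\le\;(1+\delta)\,\frac{(2\ell)^d}{d!}.\tag{4}$$

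Appendices B and C contain the proof. We construct perturbations of the prior that each add one monomial to the cost, up to a small error. If the support is too large, the optimal value has large curvature along such a perturbation. Its slope is uniformly small, so this happens rarely. If the support is too small, the occupancy has too few parameters to respond to all the perturbations of low degree.

In one dimension the lower bound is the truth.

**Theorem 3.** *Under Assumptions 1 and 2 with $d=1$, we have $N/\ell\to1$ in probability. The uniform distribution on the $N$ visited states converges weakly, in probability, to the arcsine law of the interval $\mathcal S$.*

The proof is given in Appendix D. To leading order, the expert influences only the weights of the visited states. We next convert the count into an imitation gap.

**Corollary 1.** *Under Assumptions 1 and 2, with probability tending to one,*

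$$\sup_{0\le c\le1}\big|\mathbb E_{\rho^\star}c-\mathbb E_qc\big|=1,\qquad\frac1{C\ell}\le\sup_{\mathrm{Lip}(c)\le1}\big|\mathbb E_{\rho^\star}c-\mathbb E_qc\big|\le\frac C\ell,$$

*where $C$ depends only on $\mathcal S$ and $q$.*

This is also proved in Appendix D. The upper bound is the familiar rate of moment-based deconvolution (Wu & Yang, 2020). The lower bound holds for *each* expert satisfying Assumption 1, however smooth. It also applies in the limit along any minimizing sequence of policies, since their occupancies converge weakly to $\rho^\star$.

**Remark 1.** The diffusion Fisher divergence of $\rho^\star$ on the noise grid is $O(\|e\|_*^2)$, in agreement with the divergence bounds of Anonymous (2027). Theorem 3 of that paper passes to arbitrary bounded costs by assuming that the score discrepancy is integrable down to zero noise, and by replacing the grid average with this integral. At $\rho^\star$ the integral diverges, because $\mathrm{KL}(\rho^\star\|q)=\infty$. That guarantee therefore does not cover the solution of the game.

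## 5 REPAIR BY STATE ENTROPY

The slow rate is not forced by the information in the prior. Maximum entropy regularization, a classical treatment of ill-posed problems (Eggermont, 1993), removes it for regular experts.

**Proposition 1.** *Let $\log q$ be bounded on $\mathcal S$, let $\|e\|_*\le1$, and let $\lambda>0$. Suppose a density $\rho$ on $\mathcal S$ does at least as well as $q$ on the objective $G_s(\rho)+\lambda\int\rho\log\rho$. Then for every polynomial $P$,*

$$\mathrm{KL}(\rho\|q)\le C_P\big(\lambda+\|e\|_*^2/\lambda\big)+2\sup_{\mathcal S}|\log q-P|,$$

*where $C_P$ does not depend on $s$, $\rho$ or $\lambda$.*

The proof is given in Appendix E. With $\lambda=\|e\|_*$, the KL divergence tends to zero whenever $\log q$ is continuous. For a truncated Gaussian expert it is $O(\|e\|_*)$.

## 6 CONCLUSION

An arbitrarily small score error turns the solution of the DGAIL game from the expert's density into a measure on polylogarithmically many states. The count is asymptotic, and the accuracy at which it sets in depends on the smallest noise level. We make no claim about how closely practical training approaches this optimum. Two problems remain open: the exact constant in (4) for $d\ge2$, and a count for underactuated systems, where we have only Theorem 1.

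## A PROOFS OF LEMMA 1 AND THEOREM 1

Fix $R\ge1$ with $\mathcal S\subset B(0,R)$. Constants $C$ may change from line to line. Uniformly over $\rho\in\mathcal P(\mathcal S)$,

$$e^{-C(1+|y|)}\le\frac{\rho_t(y)}{\gamma_t(y)}\le e^{C(1+|y|)},\qquad|\nabla\log\rho_t(y)|\le C(1+|y|).\tag{5}$$

Let $\mathcal T$ be the span of the finite signed measures on $\mathcal S$ and the derivatives of the Dirac mass at $0$. For $\nu\in\mathcal T$, put $\nu_t=\nu*\gamma_t$.

### A.1 Proof of Lemma 1

Expanding the square in (1) gives

$$G_s(\rho)=\sum_tb_t\int\big(|s_t|^2\rho_t-2s_t\cdot\nabla\rho_t\big)+\sum_tb_t\int\frac{|\nabla\rho_t|^2}{\rho_t}.$$

By (5) and Hölder's inequality, the integrands have a common integrable bound. Hence $G_s$ is weakly continuous. The same bounds justify differentiating along segments. The first variation is

$$\langle c_{s,\rho},\nu\rangle=\sum_tb_t\int\Big(|f_t|^2\nu_t-2\rho_t\,f_t\cdot\nabla\frac{\nu_t}{\rho_t}\Big),\tag{6}$$

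and the derivative of (6) with respect to $\rho$, in the direction $\nu'$, is

$$Q_\rho(\nu,\nu')=2\sum_tb_t\int\nabla\frac{\nu_t}{\rho_t}\cdot\nabla\frac{\nu'_t}{\rho_t}\;\rho_t .$$

If $\nu$ has mass zero and $Q_\rho(\nu,\nu)=0$, then $\nu_1=0$, so $\nu=0$. This proves strict convexity.

Taking $\nu_t=\gamma_t(\cdot-z)$ in (6) defines $c_{s,\rho}(z)$ for $z\in\mathbb C^d$. This function is entire, since $|\gamma_t(y-z)|\le\gamma_t(y)e^{C(|z||y|+|z|^2)}$, and (6) then holds for all $\nu\in\mathcal T$. The assertion about minimizers is the first-order optimality condition. Integration by parts turns (6) into (2). ∎

### A.2 Proof of Theorem 1

Policies correspond to laws on $\mathcal A^H$, so occupancies form a compact convex set. Let $\rho$ be the unique optimal occupancy, and put $c=c_{s,\rho}$.

We first show that $c$ is nonconstant. Write (2) as $\sum_tb_t\gamma_t*\phi_t$, where the $\phi_t$ have polynomial growth. For $t>1$, $\gamma_t$ is the convolution of $\gamma_1$ with another Gaussian density. Hence $c=\gamma_1*(\phi_1+\psi)$ for a continuous $\psi$ of polynomial growth. Convolution with $\gamma_1$ is injective on tempered distributions. If $c$ were constant, $\phi_1$ would therefore agree almost everywhere with a continuous function. So would $\nabla\cdot s_1$, contrary to the hypothesis.

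Let $V_j(x,a)$ be the sum of $c$ over the next $j$ states reached from $x$ under the actions $a$, with $V_0=0$. By Lemma 1, every optimal policy is concentrated on the minimizers of $V_H(x_0,\cdot)$ over $\mathcal A^H$. A level set of a nonconstant analytic function is null, so it suffices to show that $V_H(x_0,\cdot)$ is nonconstant on $\mathbb R^{d_aH}$.

Suppose it is constant. Then $V_{H-h}(x,\cdot)$ is constant for each $x\in X_h$. For $h=n$ and $h=n+1$ the set $X_h$ has interior, so analyticity extends this property to every $x$, including $x_0$. It follows that

$$c(x_{H-n})=V_{H-n}(x_0,a)-V_{H-n-1}(x_0,a)$$

does not depend on $a$. Thus $c$ is constant on $X_{H-n}$, which has interior. This is a contradiction. ∎

## B AUXILIARY LEMMAS FOR THEOREMS 2 AND 3

### B.1 Notation and Setup

Fix $\delta\in(0,1/10)$, take $\epsilon$ small, and set

$$K=\lceil2(1+\delta)\ell\rceil,\qquad k=\lfloor2(1-\delta)\ell\rfloor,\qquad r=\sqrt K,\qquad\eta=\epsilon\log(1/\epsilon).$$

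We write $A\lesssim B$ for $A\le\epsilon^{-o(1)}B$, where the $o(1)$ depends only on $\delta$ and the fixed data. Since $\log K\sim\log\log(1/\epsilon)$,

$$e^{CK}\lesssim1,\qquad\eta\lesssim\epsilon,\qquad(R/r)^K\lesssim\epsilon^{1+\delta},\qquad r^k\lesssim\epsilon^{-1+\delta}.\tag{7}$$

Call a prior *good* if $\|e\|_*\le\eta$. Since $\mathbb E\int|\xi(y)|^4\sup_{x\in\mathcal S}\gamma_1(y-x)\,dy<\infty$, the random prior is good with probability tending to one.

Let $\rho^s$ minimize $G_s$ over all of $\mathcal P(\mathcal S)$, and put $g^s=c_{s,\rho^s}-G_s(\rho^s)$. By (6), $\int g^s\,d\rho^s=0$. Lemma 1 then gives

$$g^s\ge0\ \text{on }\mathcal S,\qquad g^s=0\ \text{on }\operatorname{supp}\rho^s.\tag{8}$$

Uniqueness makes $\rho^s$ weakly continuous in $s$, so the size of its support is measurable.

For $\nu\in\mathcal T$ and a multi-index $\alpha$, define

$$m_\alpha(\nu)=r^{-|\alpha|}\langle x^\alpha,\nu\rangle,\qquad\|\nu\|=\sup_\alpha|m_\alpha(\nu)|.$$

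Define $\Delta_\alpha\in\mathcal T$ by $\langle\phi,\Delta_\alpha\rangle=r^{|\alpha|}\partial^\alpha\phi(0)/\alpha!$, so that $m_\beta(\Delta_\alpha)=\mathbf 1_{\alpha=\beta}$. For entire $\phi$, Taylor expansion and Cauchy's estimate give

$$\langle\phi,\nu\rangle=\sum_\alpha m_\alpha(\nu)\langle\phi,\Delta_\alpha\rangle,\qquad|\langle\phi,\Delta_\alpha\rangle|\le2^{-|\alpha|}\max_{|z|_\infty\le2r}|\phi(z)|.\tag{9}$$

Applying this to $\phi(z)=\gamma_t(y-z)$ and its gradient yields

$$|\nu_t(y)|+|\nabla\nu_t(y)|\le\|\nu\|\,\gamma_t(y)\,e^{C(K+r|y|)}.\tag{10}$$

Call a smooth function *moderate* if it and each derivative of fixed order are bounded by $e^{C(K+r|y|)}$, with $C$ depending on the order. Products of moderate functions are moderate, and so are $q_1/\gamma_1$ and $\gamma_1/q_1$.

The scaled Hermite polynomial $h_\alpha(y)=r^{-|\alpha|}\mathbb E(y+iZ)^\alpha$ satisfies $m_\alpha(\nu)=\int h_\alpha\nu_1$. It is moderate for $|\alpha|\le K$, because $(|z|/r)^{|\alpha|}\le e^{r|z|}$.

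### B.2 Moments and Curvature

We use the following result of Bardet et al. (2018). If $\rho$ is supported in $B(0,R)$, then $\mathrm{Var}_{\rho_1}(u)\le C_R\int|\nabla u|^2\rho_1$ for all smooth $u\in L^2(\rho_1)$.

Put $d_H(\rho)=\|\sqrt{\rho_1}-\sqrt{q_1}\|_{L^2}$. Applying the inequality under $q_1$ to $u=\sqrt{\rho_1/q_1}$, whose variance is at least $d_H(\rho)^2/2$, gives the first bound below. The second is Cauchy–Schwarz:

$$d_H(\rho)\le C\big(\sqrt{G_s(\rho)}+\|e\|_*\big),\qquad\int|\phi|\,|\rho_1-q_1|\le d_H(\rho)\Big(2\int\phi^2(\rho_1+q_1)\Big)^{1/2}.\tag{11}$$

**Lemma 2.** *Let $\rho\in\mathcal P(\mathcal S)$, $\nu\in\mathcal T$ and $|\alpha|\le K$.*

*(a) $Q_\rho(\nu,\nu)\lesssim\|\nu\|^2$.*

*(b) If $\nu$ has mass zero, then $m_\alpha(\nu)^2\lesssim Q_\rho(\nu,\nu)$.*

*(c) If $s$ is good, then $d_H(\rho^s)\le C_0\eta$, $\ |m_\alpha(\rho^s-q)|\lesssim\epsilon$, and $|g^s(z)|\le C\eta\,e^{C|z|^2}$ on $\mathbb C^d$.*

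*Proof.* Part (a) follows from (5) and (10).

For (b), we have $|m_\alpha(\nu)|\le\|h_\alpha\|_{L^2(\rho_1)}\|\nu_1/\rho_1\|_{L^2(\rho_1)}$. The first factor is at most $e^{CK}$. The function $\nu_1/\rho_1$ has mean zero under $\rho_1$, so the Poincaré inequality bounds the second.

For (c), note that $G_s(\rho^s)\le G_s(q)\le C\eta^2$. The first two claims follow from (11). In $L^2(\rho^s_t)$ and $L^4(\rho^s_t)$, the field $f_t$ has norm at most $C\eta$ and $C$, respectively. For $\nu_t=\gamma_t(\cdot-z)$, the function $\nu_t/\rho^s_t$ and its gradient have $L^4(\rho^s_t)$ norm at most $Ce^{C|z|^2}$. Hölder's inequality in (6) gives the last claim. ∎

We also need an elementary fact. Expanding in products of Legendre polynomials on a cube inside $\mathcal S$ shows that

$$\text{every coefficient of a polynomial }P\text{ of degree}\le K\text{ has modulus at most }e^{CK}\!\int|P|\,dq.\tag{12}$$

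Together with Lemma 2(c) and (7), this gives, for good $s$,

$$\Big|\int P\,d(\rho^s-q)\Big|\lesssim\epsilon^\delta\int|P|\,dq\qquad\text{whenever }\deg P\le k.\tag{13}$$

### B.3 Perturbations That Add a Monomial to the Cost

Let $\mathcal Lw=\nabla\cdot w+w\cdot\nabla\log q_1$.

**Lemma 3.** *For $1\le|\alpha|\le K$ there is a deterministic smooth compactly supported field $w_\alpha$ with $\|w_\alpha\|_\infty+\|w_\alpha\|_{\mathcal H}\lesssim1$ such that, for every $\nu\in\mathcal T$ of mass zero,*

$$\Big|\int(\mathcal Lw_\alpha)\,\nu_1-m_\alpha(\nu)\Big|\lesssim\epsilon^4\|\nu\|.$$

*Proof.* The function $\psi=(h_\alpha-m_\alpha(q))\,q_1/\gamma_1$ is moderate and has mean zero under $\gamma_1$. The semigroup solution of Stein's equation (Barbour, 1990),

$$V(y)=-\int_0^1\mathbb E\,\nabla\psi\big(uy+\sqrt{1-u^2}\,Z\big)\,du,$$

is moderate and satisfies $\nabla\cdot(\gamma_1V)=\gamma_1\psi$. Hence $w^0=V\gamma_1/q_1$ is moderate and $\mathcal Lw^0=h_\alpha-m_\alpha(q)$. For $w^0$ the required identity is exact.

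Let $M=4\sqrt{\log(1/\epsilon)}$. Take a smooth $\chi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$, and put $w_\alpha=\chi(\cdot/M)\,w^0$. Since $rM=o(\log(1/\epsilon))$, moderate functions are $\lesssim1$ on $B(0,2M)$. With (3), this gives the norm bounds. By (10), the cutoff changes the integral by at most

$$\|\nu\|\int_{|y|\ge M}e^{C(K+r|y|)}\gamma_1(y)\,dy\le\|\nu\|\,e^{C'K-M^2/4}\lesssim\epsilon^4\|\nu\|.\qquad∎$$

**Lemma 4.** *Let $s$ and $s'$ be good priors that differ only at level $1$, by $w=\sum_{1\le|\alpha|\le K}u_\alpha w_\alpha$. There is a linear functional $D$ on $\mathcal T$ with $G_{s'}(\rho)-G_s(\rho)=D(\rho)$ and the following properties, for all $\rho,\rho'\in\mathcal P(\mathcal S)$ and all $\nu\in\mathcal T$ of mass zero.*

*(a) $|D(\nu)-2\sum_\alpha u_\alpha m_\alpha(\nu)|\lesssim\epsilon\,|u|_\infty\|\nu\|$.*

*(b) If $d_H(\rho)\le C_0\eta$, then $|D(\rho-q)-2\sum_\alpha u_\alpha m_\alpha(\rho-q)|\lesssim\epsilon^2|u|_\infty$.*

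*(c) With $\bar Q=\int_0^1Q_{\rho+v(\rho'-\rho)}\,dv$,*

$$\langle c_{s',\rho'}-c_{s,\rho},\nu\rangle=\bar Q(\rho'-\rho,\nu)+D(\nu).$$

*Proof.* Expanding the square and integrating by parts gives

$$D(\nu)=\int\big(2\mathcal Lw+w\cdot(e_1+e_1')\big)\nu_1,$$

where $e'=s'-s^E$. Lemma 3 handles the first term, since the number of indices $\alpha$ is $\lesssim1$. For the second term, $\|w\|_\infty\lesssim|u|_\infty$. In (a) we use

$$\int|e_1||\nu_1|\le\eta\Big(\int\nu_1^2/q_1\Big)^{1/2}\lesssim\epsilon\|\nu\|.$$

In (b) we use $\int|e_1||\rho_1-q_1|\le2C_0\eta^2$, from (11). The same bounds hold for $e'_1$. For (c), changing $s$ to $s'$ adds $D(\nu)$ to (6), and $Q$ is the derivative of (6) in $\rho$. ∎

Parts (a) and (b) of Lemma 2 hold for $\bar Q$ by averaging.

### B.4 Conditioning the Gaussian Field

Lemma 3, tested on the $\Delta_\beta$, shows that the $w_\alpha$ are linearly independent. Choose any $p$ of them, with Gram matrix $\Gamma$ in $\mathcal H$. Gaussian projection onto their span decomposes the prior as

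$$s=s^\theta:=s^\perp+\sum_\alpha\theta_\alpha w_\alpha,$$

where $\theta\sim\mathcal N(0,\epsilon^2\Gamma^{-1})$ is independent of $s^\perp$. By Hadamard's inequality and Lemma 3,

$$\text{the density of }\theta\text{ is at most }\prod_\alpha\frac{\|w_\alpha\|_{\mathcal H}}\epsilon\le\epsilon^{-(1+o(1))p}.\tag{14}$$

## C PROOF OF THEOREM 2

### C.1 The Unconstrained Minimizer Is an Occupancy

Let $s$ be good. By Jackson's theorem, a $1$-Lipschitz function on $[-R,R]^d$ is uniformly within $C/k$ of a polynomial of degree at most $k$. Hence (13) gives, for small $\epsilon$,

$$W_1(\rho^s,q)\le C/\ell,\tag{15}$$

where $W_1$ is the Wasserstein distance and $C$ depends only on $d$ and $R$.

Let $B\subset\mathcal S$ be closed and nonempty, and let $B^u$ denote its closed $u$-neighborhood. Then $\rho^s(B)\le q(B^{\varrho/2})+2W_1(\rho^s,q)/\varrho$. If $B^\varrho$ does not contain $\mathcal S$, some point of $\mathcal S$ lies at distance $3\varrho/4$ from $B$. The ball of radius $\varrho/8$ around it lies in $B^\varrho\setminus B^{\varrho/2}$ and has $q$-mass bounded below.

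For small $\epsilon$ we thus have $\rho^s(B)\le q(B^\varrho)$ for every closed $B$. By Strassen (1965), this yields a coupling that moves mass by at most $\varrho$. Under Assumption 1, $\rho^s$ is an occupancy, and it is the unique optimal one. From now on $N\le\infty$ denotes the size of its support.

### C.2 The Upper Bound

**A large support admits a variation of degree $K$.** Suppose $N>\binom{K-1+d}d$, and write $\rho=\rho^s$. By dimension counting, some nonzero signed measure $\nu^0$, with bounded density relative to $\rho$, has $m_\alpha(\nu^0)=0$ for all $|\alpha|<K$. Its scaled moments do not all vanish, and they tend to zero because $r>R$. Normalize $\nu^0$ so that $m_{\alpha^*}(\nu^0)=\|\nu^0\|=1$ for some $\alpha^*$. Necessarily $|\alpha^*|\ge K$.

Choose $\beta\le\alpha^*$ with $|\beta|=K$, and put $\nu^1=(x/r)^{\alpha^*-\beta}\nu^0$. This multiplication shifts the moment sequence, so $m_\beta(\nu^1)=\|\nu^1\|=1$. Then $\nu=\nu^1-m_0(\nu^1)\rho$ satisfies

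$$m_0(\nu)=0,\qquad\|\nu\|\le2,\qquad m_\beta(\nu)\ge\tfrac34,\qquad\rho+h\nu\in\mathcal P(\mathcal S)\ \text{for small }|h|.\tag{16}$$

There are $\lesssim1$ choices of $\beta$. It suffices to show, for each fixed $\beta$, that the prior is good and admits such a $\nu$ with probability $\lesssim\epsilon^\delta$.

**The optimal value has small slope.** Apply Appendix B.4 to the single field $w_\beta$, and condition on $s^\perp$. The values of $\theta$ for which $s^\theta$ is good form a compact interval $J$, which we may assume has positive length. Put

$$\Phi_\rho(\theta)=G_{s^\theta}(q)-G_{s^\theta}(\rho).$$

Suppose $d_H(\rho)\le C_0\eta$. Since $|m_\beta(\rho-q)|\le2(R/r)^K$, Lemma 4(b) shows that $\Phi_\rho$ is $\Lambda$-Lipschitz on $J$, for a deterministic $\Lambda\lesssim\epsilon^{1+\delta}$. As $\Phi_\rho$ is a quadratic polynomial, $|\Phi_\rho''|\le2\Lambda/|J|$. With $\theta_0$ the midpoint of $J$, the function

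$$\tilde\Phi_\rho(\theta)=\Phi_\rho(\theta)+\Lambda(\theta-\theta_0)^2/|J|$$

is therefore convex and $2\Lambda$-Lipschitz on $J$.

Let $\Psi=\max_{\rho\in\mathcal P(\mathcal S)}\tilde\Phi_\rho$. By Lemma 2(c), on $J$ the maximum is attained among the $\rho$ with $d_H(\rho)\le C_0\eta$. So $\Psi$ is also convex and $2\Lambda$-Lipschitz on $J$.

**A variation creates curvature.** Let $\theta$ be interior to $J$, and suppose that $\rho=\rho^{s^\theta}$ admits a $\nu$ as in (16). By Lemma 2(a), $Q_\rho(\nu,\nu)\le A$ for a deterministic $A\lesssim1$. The first variation along $\nu$ vanishes, since both signs are feasible. Hence, as $h\to0$,

$$G_{s^\theta}(\rho-h\nu/A)-G_{s^\theta}(\rho)\le\frac{h^2}{2A}+o(h^2).$$

Lemma 4(a), applied to $s^\theta$ and $s^{\theta+h}$, gives $hD(\nu)\ge h^2$ for small $\epsilon$. Therefore

$$G_{s^{\theta+h}}(\rho-h\nu/A)-G_{s^{\theta+h}}(\rho)\le-\frac{h^2}{2A}+o(h^2).$$

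It follows that $\Psi(\theta+h)\ge\tilde\Phi_\rho(\theta+h)+h^2/(2A)+o(h^2)$. Since $\tilde\Phi_\rho$ is convex and equals $\Psi$ at $\theta$,

$$\liminf_{h\to0}\frac{\Psi(\theta+h)+\Psi(\theta-h)-2\Psi(\theta)}{h^2}\ge\frac1A.\tag{17}$$

A convex function has a second-order expansion almost everywhere, and here $\int_J\Psi''\le4\Lambda$. The measurable condition (17) thus holds on a set of length at most $4\Lambda A\lesssim\epsilon^{1+\delta}$. By (14), its probability is $\lesssim\epsilon^\delta$.

With probability tending to one, we conclude that

$$N\le\binom{K-1+d}d=(1+\delta+o(1))^d\,\frac{(2\ell)^d}{d!}.$$

### C.3 The Lower Bound

**The low-degree part of the cost is small.** Let $s$ be good. By (8) and convexity,

$$\int|g^s|\,dq=\langle c_{s,\rho^s},q-\rho^s\rangle\le G_s(q)-G_s(\rho^s)\le C\eta^2.$$

Lemma 2(c) and (9) give $|\langle g^s,\Delta_\alpha\rangle|\lesssim\epsilon\,2^{-|\alpha|}$ for all $\alpha$. The Taylor polynomial $P$ of $g^s$ of degree $K-1$ therefore satisfies $\sup_{\mathcal S}|g^s-P|\lesssim\epsilon(R/r)^K\lesssim\epsilon^2$. By (12), its coefficients are $\lesssim\epsilon^2$. Hence

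$$|\langle g^s,\Delta_\alpha\rangle|\lesssim r^k\epsilon^2\lesssim\epsilon^{1+\delta}\qquad(|\alpha|\le k).\tag{18}$$

**The moments of the optimum determine the noise.** Apply Appendix B.4 to the $p=\binom{k+d}d-1$ fields with $1\le|\alpha|\le k$, and condition on $s^\perp$. Let $s^\theta$ and $s^{\theta'}$ be good, with minimizers $\rho$ and $\rho'$. Suppose that

$$|m_\alpha(\rho'-\rho)|\le\epsilon^{1+\delta}\qquad\text{for all }|\alpha|<K.\tag{19}$$

The higher moments are at most $2(R/r)^K$, so $\|\rho'-\rho\|\lesssim\epsilon^{1+\delta}$. Apply Lemma 4(c) with $\nu=\Delta_\alpha$ for $1\le|\alpha|\le k$. Using (18), Lemma 2(a) and Lemma 4(a), we get

$$|\theta'_\alpha-\theta_\alpha|\lesssim\epsilon^{1+\delta}+\epsilon\,|\theta'-\theta|_\infty .$$

Thus $|\theta'-\theta|_\infty\lesssim\epsilon^{1+\delta}$. By (14), any set of good parameters whose minimizers pairwise satisfy (19) has probability at most $\epsilon^{(\delta-o(1))p}$.

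**Few atoms give few moment vectors.** Let $N_0=\lfloor(1-\delta)p/(d+1)\rfloor$. A measure with at most $N_0$ atoms is described by $n=(d+1)N_0$ real numbers, its weights and locations. By Lemma 2(c), there is an integer $L=\epsilon^{-\delta-o(1)}$ such that $|m_\alpha(\rho^s-q)|\le L\epsilon^{1+\delta}$ for all good $s$ and $|\alpha|<K$. Consider the quantities

$$m_\alpha(\rho-q)-j\epsilon^{1+\delta},\qquad|\alpha|<K,\quad j\in\{-L,\dots,L\}.$$

They form $m=\epsilon^{-\delta-o(1)}$ polynomials of degree at most $K$ in the $n$ parameters.

Any $m\ge n$ such polynomials realize at most $(8eKm/n)^n$ patterns of signs in $\{-,0,+\}$ (Warren, 1968; Goldberg & Jerrum, 1995). This number is $\epsilon^{-(\delta+o(1))n}$. Two minimizers of good priors with the same pattern satisfy (19). Since $n\le(1-\delta)p$,

$$\mathbb P(s\text{ is good and }N\le N_0)\le\epsilon^{-(\delta+o(1))n+(\delta-o(1))p}\le\epsilon^{(\delta^2-o(1))p}\to0.$$

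Finally, $p=(1-\delta+o(1))^d(2\ell)^d/d!$. As $\delta$ is arbitrary, both bounds in (4) follow. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

### D.1 The Exact Count in One Dimension

Theorem 2 gives the lower bound. Suppose $s$ is good and $N\ge(1+2\delta)\ell+1$. By (8), every interior support point is a zero of $g^s$ of order at least two. So $g^s$ has at least $n=\lceil2(1+2\delta)\ell\rceil$ zeros $z_i\in\mathcal S$, counted with multiplicity.

Apply the maximum principle to $g^s(z)/\prod_{i\le n}(z-z_i)$ on $|z|\le r$. Lemma 2(c) gives

$$\max_{|z|\le1}|g^s(z)|\le C\eta\,e^{CK}(4R/r)^n.$$

By Cauchy's estimate,

$$|\langle g^s,\Delta_j\rangle|\lesssim\epsilon\,r^{K-n}\lesssim\epsilon^{1+\delta}\qquad(j\le K).\tag{20}$$

Apply Appendix B.4 to $w_K$, and condition on $s^\perp$. Let $\theta$ and $\theta'$ give good priors that both satisfy (20), with minimizers $\rho$ and $\rho'$. Let $\nu$ be $\Delta_K$ minus its $\bar Q$-orthogonal projection onto the span of $\Delta_1,\dots,\Delta_{K-1}$. Then $m_0(\nu)=0$, $m_K(\nu)=1$, and

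$$\bar Q(\nu,\nu)\le\bar Q(\Delta_K,\Delta_K)\lesssim1.$$

All moments of $\nu$ above degree $K$ vanish, so Lemma 2(b) gives $\|\nu\|\lesssim1$.

Write $\rho'-\rho=\sum_{j=1}^{K-1}m_j(\rho'-\rho)\Delta_j+\zeta$, where $\|\zeta\|\le2(R/r)^K$. By orthogonality and Lemma 2(a),

$$|\bar Q(\rho'-\rho,\nu)|=|\bar Q(\zeta,\nu)|\lesssim\epsilon^{1+\delta}.$$

Lemma 4(c) and (20) now give $|D(\nu)|\lesssim\epsilon^{1+\delta}$, whereas Lemma 4(a) gives $|D(\nu)|\ge|\theta'-\theta|$. The good values of $\theta$ that satisfy (20) thus lie in an interval of length $\lesssim\epsilon^{1+\delta}$. By (14), they have probability $\lesssim\epsilon^\delta$. Hence $N/\ell\to1$ in probability.

### D.2 The Arcsine Law

Let $s$ be good and $j=\lfloor k/2\rfloor$. By (13), the norms of $L^2(\rho^s)$ and $L^2(q)$ agree within a factor $2$ on polynomials of degree at most $j$. Map $\mathcal S$ affinely to $[-1,1]$, and let $P_j$ be the monic orthogonal polynomial of $\rho^s$ of degree $j$. Its zeros are simple and lie in $[-1,1]$.

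Since $P_j$ minimizes the $L^2(\rho^s)$ norm among monic polynomials, comparison with the monic Chebyshev polynomial gives $\|P_j\|_{L^2(q)}\le C2^{-j}$. A Legendre expansion then gives $\sup_{[-1,1]}|P_j|\le Cj\,2^{-j}$. By Erdős & Turán (1940), monic polynomials with zeros in $[-1,1]$ and supremum norm $e^{o(j)}2^{-j}$ there have asymptotically arcsine-distributed zeros.

A support point of $\rho^s$ lies strictly between any two consecutive zeros $z,z'$ of $P_j$. Otherwise $P_j^2/((x-z)(x-z'))$ would be nonnegative on the support and integrate to zero by orthogonality. This would force $P_j$ to vanish on the support, contradicting the equivalence of norms.

These interlacing points account for $j-1$ of the at most $(1+2\delta)\ell+1$ atoms, which is all but a fraction $O(\delta)$. Since $\delta$ is arbitrary, Theorem 3 follows. ∎

### D.3 Proof of Corollary 1

The indicator of the finite support has mean $1$ under $\rho^\star$ and mean $0$ under $q$. The upper bound for Lipschitz costs is (15).

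For the lower bound, take $c(x)=\operatorname{dist}(x,\operatorname{supp}\rho^\star)$. Since $q$ has a bounded density, balls of radius $N^{-1/d}/C$ around the atoms carry at most half of its mass. Thus $\mathbb E_qc\ge N^{-1/d}/(2C)$, while $\mathbb E_{\rho^\star}c=0$. The upper bound in (4) completes the proof. ∎

## E PROOF OF PROPOSITION 1

We have $\int\rho\log\rho-\int q\log q=\mathrm{KL}(\rho\|q)+\int\log q\,d(\rho-q)$. Write $P=\gamma_1*\tilde P$ for a polynomial $\tilde P$. By (11),

$$\Big|\int P\,d(\rho-q)\Big|=\Big|\int\tilde P\,(\rho_1-q_1)\Big|\le C_P\big(\sqrt{G_s(\rho)}+\|e\|_*\big).$$

The hypothesis on $\rho$, together with $G_s(q)\le C\|e\|_*^2$, therefore gives

$$G_s(\rho)+\lambda\,\mathrm{KL}(\rho\|q)\le C\|e\|_*^2+\lambda C_P\big(\sqrt{G_s(\rho)}+\|e\|_*\big)+2\lambda\sup_{\mathcal S}|\log q-P|.$$

Now use $\lambda C_P\sqrt{G_s(\rho)}\le G_s(\rho)+\lambda^2C_P^2/4$ and $2\lambda\|e\|_*\le\lambda^2+\|e\|_*^2$, and divide by $\lambda$. ∎
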